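\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}

\title{Dependencies of Order Statistics with Ties:\\ A Sharp Form of the Distribution-Free Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mutual information between two sets of order statistics of an i.i.d.\ sample is known to take a distribution-free value when the cumulative distribution function is invertible, and never to exceed that value otherwise. The first part of this paper determines the gap to the distribution-free value, up to universal constant factors, for every distribution on the real line, every sample size $n$, and every pair of disjoint index sets. It follows that, over distributions whose atoms have mass at most $p\le 1/n$, the worst relative gap has exact order $np$, $(np)^2\log(e/(np))$, or $(np)^2$, according to whether the index sets are required to be at distance at least one, two, or three. The second part treats large samples. For each of the five limits of the mutual information found by Dytso, Cardone and Rush, invertibility is replaced by a condition on the fixed sampling distribution that is necessary and sufficient. Finally, when one index set lies below the other and the two nearest uniform order statistics have correlation $\rho<1/2$, the mutual information is computed to within $O(\rho^3)$, uniformly over all sampling distributions.
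\end{abstract}

\section{Introduction}
Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics of $n$ independent and identically distributed (i.i.d.) draws from a distribution $P_X$ on $\mathbb{R}$, and let $U_{(1)}<\dots<U_{(n)}$ be those of a uniform sample on $(0,1)$. For disjoint nonempty sets $\cI_1,\cI_2\subseteq\{1,\dots,n\}$, we compare
\begin{equation*}
I_X=I(X_{(\cI_1)};X_{(\cI_2)})\quad\text{and}\quad I_U=I(U_{(\cI_1)};U_{(\cI_2)}),
\end{equation*}
where $X_{(\cI)}=\{X_{(i)}\}_{i\in\cI}$. Dytso, Cardone and Rush~\cite{DCR} proved that $I_X=I_U$ if the cumulative distribution function (cdf) is invertible, and deduced five large sample limits. For a general $P_X$ they proved $I_X\le I_U$, and showed with the Bernoulli distribution that this bound can be far from tight. Our goal is to find the size of $I_U-I_X$ with no assumption on $P_X$.

The paper is organized around four theorems. In Section~\ref{sec:finite}, Theorem~\ref{thm:main} gives matching upper and lower bounds on $I_U-I_X$. The constants depend neither on $P_X$, nor on $n$, nor on the index sets, which may interlace in any way. Theorem~\ref{thm:worst} then finds the order of the largest relative loss that atoms of a given size can cause. In Section~\ref{sec:large}, Theorem~\ref{thm:limits} identifies all the distributions for which each of the five limits in~\cite{DCR} holds. Theorem~\ref{thm:expansion} shows how atoms change the decoupling constant of two weakly dependent sets, one lying below the other. For instance, the mutual information between the minimum and the maximum is asymptotic to $1/(2n^2)$ for a two-sided Zipf distribution, just as for a continuous one. A two-sided geometric distribution keeps the order $1/n^2$ but not this asymptotic formula, and a discrete Gaussian distribution keeps neither.

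\smallskip
\noindent{\bf Related Work.}
The distribution-free property for consecutive order statistics of a continuous sample goes back to~\cite{ESZ}. The closest work to ours is~\cite{DCR}, described above. Its authors later studied the information that order statistics carry about the sample, including for discrete samples~\cite{MostInf}, and an entropic central limit theorem~\cite{CLT}. Exact rates at which the sample extremes become independent in variational distance were computed in~\cite{FK}, and a sharp bound for sets of order statistics was given in~\cite{FR}. The maximal correlation of two uniform order statistics was found with Jacobi polynomials in~\cite{SM}. We use that diagonalization, in the form given in~\cite{PX}, for Theorem~\ref{thm:expansion}. At the upper end of the support, the condition in Theorem~\ref{thm:limits} is a classical one: for samples of positive integers it characterizes when the maximum is asymptotically untied~\cite{BES,Qi}.

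To the best of our knowledge, no general estimate of $I_U-I_X$ beyond its sign was previously available. One obstacle is that discrete order statistics are usually not Markov~\cite{Nag}. We therefore work with the uniform order statistics conditioned on the observed ones, which remain both Markov and log-concave.

\smallskip
\noindent{\bf Notation.}
We write $[n]=\{1,\dots,n\}$, $U_{(0)}=0$ and $U_{(n+1)}=1$, and use natural logarithms. With $Q(u)=\inf\{x:P(X\le x)\ge u\}$, we take $X_{(i)}=Q(U_{(i)})$. The level sets of $Q$ are intervals, called \emph{cells}. The cell containing $u\in(0,1)$ has length
\begin{equation*}
\pi(u)=P_X(\{Q(u)\}).
\end{equation*}
The differential entropy is $h$, and $\|\cdot\|_q$ is the $L^q$ norm. The $f$-divergence is $D_f(P\|P')=\int f(\dd P/\dd P')\,\dd P'$. The Kullback--Leibler (KL) divergence $\KL$ dominates the squared Hellinger distance $\Hel^2(P,P')=\int(\sqrt{\dd P}-\sqrt{\dd P'})^2$. The relation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. For integers $k\ge1$ and $t\ge0$, define
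\begin{equation*}
\omega_k(t)=\begin{cases}\sqrt t,&k=1,\\ t\log(e+1/t),&k=2,\\ t,&k\ge3,\end{cases}
\end{equation*}
and $\phi_k(t)=\log(1+\omega_k(t))$. These functions are increasing and concave, and vanish at $0$. Hence a constant factor in the argument changes them by at most a constant factor. Also, $\phi_k$ is comparable to $\omega_k$ on each bounded interval, and to $\log(1+t)$ for $t\ge1$. Finally,
\begin{equation}
\omega_k(st)\le2\,\omega_k(s)\,\omega_k(t).\label{eq:submult}
\end{equation}

\section{The Case of a Fixed Sample Size}\label{sec:finite}
Throughout this section $P_X$ is arbitrary. We have $0<I_U<\infty$, since $I_U$ is at most the finite KL divergence computed in~\cite[Prop.~1]{DCR} for the set $\cI_1\cup\cI_2$.

\subsection{The Gap to the Distribution-Free Value}
List $\cI_1\cup\cI_2$ in increasing order. A \emph{run} is a maximal string of consecutive entries of this list that belong to the same set. For a run $\cB\subseteq\cI_2$, let $i$ and $j$ be the nearest elements of $\cI_1\cup\{0,n+1\}$ below and above $\cB$, and put
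\begin{gather*}
K=j-i,\quad k_-=\min\cB-i,\quad k_+=j-\max\cB,\\
w(k)=K(K-k)/k\quad(1\le k<K),\\
\cF=\sigma\big(X_{(\cI_1)},\{U_{(l)}:l\in\cI_2,\ l<i\}\big).
\end{gather*}
We attach to $\cB$ the two signal-to-noise ratios
\begin{equation}
\begin{split}
t_-&=w(k_-)\frac{\Var(U_{(i)}|\cF)}{\E[U_{(j)}-U_{(i)}|\cF]^2},\\
t_+&=w(k_+)\frac{\Var(U_{(j)}|\cF)}{\E[U_{(j)}-U_{(i)}|\cF]^2}.
\end{split}\label{eq:snr}
\end{equation}
For a run $\cB\subseteq\cI_1$, exchange the roles of $\cI_1$ and $\cI_2$. The dependence of these quantities on $\cB$ is left implicit. Our main result says that the conditional means and variances in~\eqref{eq:snr} determine the order of the gap.

\begin{theorem}\label{thm:main}
For every $n$, every $P_X$ and all disjoint nonempty $\cI_1,\cI_2\subseteq[n]$,
\begin{equation}
I_U-I_X\asymp\sum_{\cB}\E\big[\phi_{k_-}(t_-)+\phi_{k_+}(t_+)\big],\label{eq:main}
\end{equation}
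where the sum is over the runs of both sets. In particular, $I_X=I_U$ if and only if $P_X$ has no atoms.
\end{theorem}

The core of the proof is the following estimate for a single run. It is established in Appendix~\ref{app:block}, with tools from Appendix~\ref{app:aux}.

\begin{lem}\label{lem:block}
Let $K\ge2$, and let each of the measures $\mu,\nu$ on $[0,1]$ either be a point mass or have a log-concave density. Suppose that the law of $(L,Y_1,\dots,Y_{K-1},R)$ is proportional to
\begin{equation}
\mathbf{1}\{u<y_1<\dots<y_{K-1}<v\}\,\mu(\dd u)\,\dd y\,\nu(\dd v).\label{eq:model}
\end{equation}
For a nonempty $\cA\subseteq[K-1]$, put $k_-=\min\cA$, $k_+=K-\max\cA$, $d=\E[R-L]$, $t_-=w(k_-)\Var(L)/d^2$ and $t_+=w(k_+)\Var(R)/d^2$. Then
\begin{equation*}
I(L,R;Y_{\cA})\asymp\phi_{k_-}(t_-)+\phi_{k_+}(t_+).
\end{equation*}
\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $\Delta_a=I(U_{(\cI_1)};U_{(\cI_2)}|X_{(\cI_a)})$ for $a=1,2$. Since $X_{(\cI_a)}$ is a function of $U_{(\cI_a)}$, the chain rule gives
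\begin{equation*}
I_U-I_X=\Delta_1+I(X_{(\cI_1)};U_{(\cI_2)}|X_{(\cI_2)}).
\end{equation*}
The last term lies in $[0,\Delta_2]$. By symmetry,
\begin{equation}
\max\{\Delta_1,\Delta_2\}\le I_U-I_X\le\Delta_1+\Delta_2.\label{eq:sandwich}
\end{equation}
Given $U_{(\cI_1)}$, the vectors $U_{(\cB)}$ for the runs $\cB\subseteq\cI_2$ are independent, and the law of each depends only on its neighbors $U_{(i)},U_{(j)}$. Revealing the runs from left to right, we obtain
\begin{equation}
\Delta_1=\sum_{\cB\subseteq\cI_2}I(U_{(i)},U_{(j)};U_{(\cB)}|\cF).\label{eq:chain}
\end{equation}

Fix a run. There are only countably many cells of positive length, and $Q$ is injective outside their union. Hence, given $\cF$, the law of $(U_{(1)},\dots,U_{(n)})$ is almost surely proportional to $\mathbf{1}\{u_1<\dots<u_n\}\prod_l\nu_l(\dd u_l)$, with the following factors. For $l\in\cI_1$, $\nu_l$ is Lebesgue measure on the observed cell, or a point mass if that cell is a point. For $l\in\cI_2$ with $l<i$, it is a point mass. For all other $l$, including $i<l<j$, it is Lebesgue measure on $(0,1)$.

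Integrate out the coordinates below $i$ and above $j$. Marginalization preserves log-concavity, so $(U_{(i)},\dots,U_{(j)})$ has a conditional law of the form~\eqref{eq:model}. Applying Lemma~\ref{lem:block} conditionally to each term of~\eqref{eq:chain} shows that $\Delta_1$ is comparable to the part of the sum in~\eqref{eq:main} over the runs of $\cI_2$. The same holds for $\Delta_2$ and $\cI_1$, and~\eqref{eq:sandwich} gives~\eqref{eq:main}.

If there are no atoms, then all the variances in~\eqref{eq:snr} vanish. If there is an atom, take a run and one of its neighbors in $[n]$. With positive probability the corresponding uniform order statistic falls in the cell of the atom. It then has a conditional density, and hence a positive conditional variance.
\end{IEEEproof}

\begin{remark}[Two order statistics]
For $\cI_1=\{r\}$, $\cI_2=\{m\}$ and $k=m-r\ge1$, Theorem~\ref{thm:main} reads
\begin{equation}
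I_U-I_X\asymp\E[\phi_k(t)]+\E[\phi_k(t')],\label{eq:pair}
\end{equation}
where
\begin{align*}
t&=\frac{(n+1-r)(n+1-m)}{k}\,\frac{\Var(U_{(r)}|X_{(r)})}{\E[1-U_{(r)}|X_{(r)}]^2},\\
t'&=\frac{rm}{k}\,\frac{\Var(U_{(m)}|X_{(m)})}{\E[U_{(m)}|X_{(m)}]^2}.
\end{align*}
The right side of~\eqref{eq:pair} is a sum over the atoms of $P_X$, and involves only two moments of a beta density restricted to each cell. If $X$ is constant, then $I_X=0$ and $t=t'=\lambda$, which gives
\begin{equation}
I_U\asymp\phi_k(\lambda),\qquad\lambda=\frac{r(n+1-m)}{(m-r)(n+2)}.\label{eq:lambda}
\end{equation}
\end{remark}

\subsection{The Worst Loss Caused by Small Atoms}
The next theorem, proved in Appendix~\ref{app:worst}, turns~\eqref{eq:main} into a guarantee that uses only the mass of the largest atom.

\begin{theorem}\label{thm:worst}
Let $1\le k<n$ and $0<p\le1$. Then
\begin{equation}
\sup\Big(1-\frac{I_X}{I_U}\Big)\asymp\min\{1,\omega_k(n^2p^2)\},\label{eq:worst}
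\end{equation}
where the supremum is over all $P_X$ whose atoms have mass at most $p$, and all nonempty $\cI_1,\cI_2\subseteq[n]$ with $|a-b|\ge k$ for $a\in\cI_1$, $b\in\cI_2$. Thus, for $np\le1$, the supremum has order
\begin{equation*}
\begin{cases}np,&k=1,\\ (np)^2\log(e/(np)),&k=2,\\ (np)^2,&k\ge3.\end{cases}
\end{equation*}
\end{theorem}

\begin{remark}
A sample from the uniform distribution on $M$ points is likely to be free of ties only when $M\gg n^2$. By Theorem~\ref{thm:worst}, $M\gg n$ already gives $I_X/I_U\to1$, uniformly over all disjoint index sets. The three cases arise because a spacing of order $k$ has a density that behaves like $z^{k-1}$ near $0$. The same three cases are familiar from the Hellinger distance in nonregular location models~\cite{IH}.
\end{remark}

\begin{remark}[KL divergence]
For $\cI=\{i_1<\dots<i_s\}$ with $s\ge2$,
\begin{equation*}
\KL\Big(P_{X_{(\cI)}}\Big\|\prod_{i\in\cI}P_{X_{(i)}}\Big)=\sum_{a=2}^sI\big(X_{(\{i_1,\dots,i_{a-1}\})};X_{(i_a)}\big).
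\end{equation*}
Summing~\eqref{eq:main} over $a$ therefore gives the order of the gap for the KL case of~\cite[Thm.~1]{DCR}, again with universal constants. Likewise, \eqref{eq:worst} holds for this divergence when the supremum is over sets $\cI$ whose elements are at least $k$ apart, because its lower bound is proved with a pair of indices.
\end{remark}

\section{The Case of a Large Sample Size}\label{sec:large}
The asymptotic results are governed by the correlation ratio
\begin{equation*}
\eta_l=\frac{\Var(\E[U_{(l)}|X_{(l)}])}{\Var(U_{(l)})}\in[0,1].
\end{equation*}

\subsection{Exact Conditions for the Distribution-Free Limits}
We first give a criterion that allows the distribution to change with $n$. Both results of this subsection are proved in Appendix~\ref{app:limits}.

\begin{prop}\label{prop:ratio}
Let $\cI_1=\{r\}$ and $\cI_2=\{m\}$ with $r<m$. Along any sequence of choices of $(n,r,m,P_X)$ for which $\lambda$ in~\eqref{eq:lambda} is bounded, $I_X/I_U\to1$ if and only if $\eta_r\to1$ and $\eta_m\to1$.
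\end{prop}

Call $P_X$ \emph{regular at} $\theta\in[0,1]$ if
\begin{equation*}
\pi(u)/|u-\theta|\to0\quad\text{as }u\to\theta,\ u\in(0,1)\setminus\{\theta\}.
\end{equation*}
For example, regularity at $1$ means that the right endpoint of the support is not an atom and that $P(X=x)/P(X>x)\to0$ as $x$ increases to it. The values of the limits below were found in~\cite[Thm.~3]{DCR} for invertible cdfs. What is new is their exact range of validity.

\begin{theorem}\label{thm:limits}
Let $P_X$, the positive integers $r,m,k$ and the levels $0<\alpha<\beta<1$ be fixed, and let $n\to\infty$.
\begin{enumerate}
\item $n^2I(X_{(r)};X_{(n)})\to r/2$ if and only if $P_X$ is regular at $0$ and at $1$.
\item For $r<m$, $I(X_{(r)};X_{(m)})\to T_{m-1}-T_{m-r-1}+(1+\gamma)r$ if and only if $P_X$ is regular at $0$.
\item $I(X_{(n-k)};X_{(n)})\to\log k-H_{k-1}+\gamma$ if and only if $P_X$ is regular at $1$.
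\item $I(X_{(\lfloor\alpha n\rfloor)};X_{(\lceil\beta n\rceil)})\to\frac12\log\frac{\beta(1-\alpha)}{\beta-\alpha}$ if and only if $P_X$ is regular at $\alpha$ and at $\beta$.
\item $nI(X_{(\lfloor\alpha n\rfloor)};X_{(n)})\to\frac{\alpha}{2(1-\alpha)}$ if and only if $P_X$ is regular at $\alpha$ and at $1$.
\end{enumerate}
Here $H_l=\sum_{a=1}^l1/a$, $T_l=\log(l!)-lH_l$, and $\gamma$ is Euler's constant.
\end{theorem}

\subsection{The Decoupling Constant in the Presence of Atoms}
We now show what replaces the constants in Cases~1 and~5 when regularity fails. The proofs are in Appendix~\ref{app:expansion}.

\begin{theorem}\label{thm:expansion}
Suppose that $r=\max\cI_1<m=\min\cI_2$ and
\begin{equation*}
\rho=\sqrt{\frac{r(n+1-m)}{m(n+1-r)}}<\frac12.
\end{equation*}
Define $\eta_-$ and $\eta_+$ in the same way as $\eta_r$ and $\eta_m$, but conditioning on $X_{(\cI_1)}$ and $X_{(\cI_2)}$, respectively. Then, for every $P_X$,
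\begin{equation}
\big|I_X-\tfrac12\rho^2\eta_-\eta_+\big|\lesssim\rho^3.\label{eq:expansion}
\end{equation}
More generally, let $f:[0,\infty)\to\mathbb{R}$ be convex and of class $C^3$ near $1$, with $f(1)=0$ and $f(x)=O(x^2)$ at infinity. Then the $f$-divergence of $P_{X_{(\cI_1)},X_{(\cI_2)}}$ from $P_{X_{(\cI_1)}}P_{X_{(\cI_2)}}$ is within $C_f\rho^3$ of $\frac12f''(1)\rho^2\eta_-\eta_+$, where $C_f$ depends only on $f$.
\end{theorem}

Formula~\eqref{eq:expansion} gives the leading term whenever $\eta_-\eta_+\gg\rho$. It does not resolve much smaller values of $I_X$, such as the exponentially small ones of the Bernoulli example in~\cite{DCR}. It is enough, however, to decide when the rate $1/n^2$ survives.

\begin{prop}\label{prop:rate}
For fixed $r$ and $P_X$, $\liminf_n n^2I(X_{(r)};X_{(n)})>0$ if and only if $\pi(u)/\min\{u,1-u\}$ is bounded on $(0,1)$.
\end{prop}

\begin{remark}
Consider three probability mass functions on $\mathbb{Z}$. The one proportional to $(1+|x|)^{-s}$, $s>1$, is regular at $0$ and $1$, so Cases~1--3 hold for it. The one proportional to $e^{-|x|}$ fails all three cases, but satisfies the condition of Proposition~\ref{prop:rate}. The one proportional to $e^{-x^2}$ fails that condition too.

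For an example with a new limit, let $X=\max\{N,0\}$ with $N$ standard normal. Its only nontrivial cell is $(0,1/2]$, so $\eta_n\to1$. The standardized $U_{(\lfloor n/2\rfloor)}$ converges to $N$ in law and in moments, so $1-\eta_{\lfloor n/2\rfloor}\to\frac12\Var(N|N<0)=\frac12-\frac1\pi$. By~\eqref{eq:expansion},
\begin{equation*}
\lim_{n\to\infty}nI(X_{(\lfloor n/2\rfloor)};X_{(n)})=\frac14+\frac1{2\pi},
\end{equation*}
in place of the distribution-free value $1/2$.
\end{remark}

\appendices
\section{Auxiliary Results}\label{app:aux}
We use the following standard facts~\cite[Sec.~5]{LV}. Marginals and convolutions of log-concave functions are log-concave. If a real random variable $W$ has a log-concave density and variance $\sigma^2$, then its density is at most $1/\sigma$, and
\begin{equation}
\|W-\E W\|_q\lesssim q\sigma\qquad(q\ge1).\label{eq:moments}
\end{equation}
The density bound and the Gaussian maximum entropy bound give the known comparison (see also~\cite{BM})
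\begin{equation}
0\le h(W)-\log\sigma\le\tfrac12\log(2\pi e).\label{eq:entropy}
\end{equation}

The usual bound on a mutual information by an average of pairwise KL divergences can be infinite here, because the support of the output moves with the input. The next lemma compares each input only with smaller inputs. The identity in its proof is an entropy counterpart of the hazard rate identity of~\cite{EJ}.

\begin{lem}\label{lem:onesided}
Let the real pair $(W,Y)$ have a joint density, and let $P_x$ be the law of $Y$ given $W=x$. Given $(W,Y)=(x,y)$, draw $W'$ from the law of $W$ conditioned on $W<x$. Then
\begin{equation*}
I(W;Y)\le\E[\KL(P_W\|P_{W'})].
\end{equation*}
Moreover, $\E|W'-a|^q\le(2\,\E|W-a|^{2q})^{1/2}$ for all $a\in\mathbb{R}$ and $q\ge1$.
\end{lem}
\begin{IEEEproof}
Let $F$ be the cdf of $W$ and $F(\cdot|y)$ its conditional cdf. The mixture $\bar P_x=\E[P_{W'}|W=x]$ has density $p_Y(y)F(x|y)/F(x)$. Both $F(W|Y)$ and $F(W)$ are uniform, so their logarithms have the same finite mean. Therefore $I(W;Y)=\E[\KL(P_W\|\bar P_W)]$, and convexity gives the first claim.

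The density of $W'$ is $p_W(x)\int_x^\infty p_W/F=p_W(x)\log(1/F(x))$. The second claim follows from the Cauchy--Schwarz inequality and $\E[\log^2F(W)]=2$.
\end{IEEEproof}

\begin{lem}\label{lem:shift}
Let $1\le k<K$, $c=K-k$, $w=w(k)$, and $Z=-\log B$ with $B\sim\mathrm{Beta}(c,k)$. For all $s\ge0$,
\begin{align*}
\kappa(s)&:=\KL(P_{Z+s}\|P_Z)\lesssim\omega_k(ws^2),\\
\psi(s)&:=\Hel^2(P_{Z+s},P_Z)\gtrsim\min\{1,\omega_k(ws^2)\}.
\end{align*}
\end{lem}
\begin{IEEEproof}
The density of $Z$ is $p_Z(z)\propto e^{-cz}(1-e^{-z})^{k-1}$ for $z>0$. If $k=1$, then $\kappa(s)=cs$, $\psi(s)=2(1-e^{-cs/2})$ and $w\asymp c^2$, which gives both claims.

Let $k\ge2$. Then
\begin{equation*}
\kappa(s)=cs-(k-1)\E\log\frac{1-e^{-Z-s}}{1-e^{-Z}}.
\end{equation*}
Since $\E[B/(1-B)]=c/(k-1)$, we have $\kappa(0)=\kappa'(0)=0$. Also,
\begin{equation}
\kappa''(s)=\E\Big[\frac{k-1}{4\sinh^2((Z+s)/2)}\Big].\label{eq:kappa2}
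\end{equation}
By R\'enyi's representation~\cite{Renyi}, $Z$ is a sum of independent exponential variables with rates $c,\dots,K-1$. Hence $\Var(Z)\le2(1/c-1/K)=2/w$. Write
\begin{equation*}
s=\int(z-\E Z-s/2)\big(p_Z(z-s)-p_Z(z)\big)\dd z,
\end{equation*}
and factor the difference of densities as a difference of squares. The Cauchy--Schwarz inequality gives $s^2\le\psi(s)(4\Var(Z)+s^2)$, so that
\begin{equation}
\psi(s)\ge ws^2/(8+ws^2).\label{eq:psi}
\end{equation}
For $k\ge3$, both claims follow from~\eqref{eq:psi} and
\begin{equation*}
\kappa''(s)\le(k-1)\E\Big[\frac{B}{(1-B)^2}\Big]=\frac{c(K-1)}{k-2}\le3w.
\end{equation*}

For $k=2$, put $\epsilon=cs$, so that $\epsilon^2\asymp ws^2$. The density of $cZ$ is $g(z)=(c+1)e^{-z}(1-e^{-z/c})\le2ze^{-z}$. By~\eqref{eq:kappa2},
\begin{equation*}
\kappa''(s)\le2c^2\int_0^\infty\frac{ze^{-z}}{(z+\epsilon)^2}\dd z\lesssim c^2\log(e+1/\epsilon).
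\end{equation*}
Two integrations give $\kappa(s)\lesssim\epsilon^2\log(e+1/\epsilon)\asymp\omega_2(\epsilon^2)$.

The bound on $\psi$ follows from~\eqref{eq:psi} when $\epsilon\ge1/9$. For $0<z\le1/3$ we have $g(z)\ge z/2$. Since $1/(e^x-1)\ge1/x-1/2$, we also have $(\log g)'(z)\ge1/z-3/2\ge1/(2z)$. Thus $(\sqrt g)'(z)\gtrsim z^{-1/2}$ on this interval, and for $\epsilon<1/9$,
\begin{equation*}
\psi(s)\gtrsim\int_0^{1/3-\epsilon}\frac{\epsilon^2}{z+\epsilon}\dd z=\epsilon^2\log\frac1{3\epsilon}\asymp\omega_2(\epsilon^2).
\end{equation*}
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}
Write $\mathsf{I}=I(L,R;Y_\cA)$, $S=R-L$, $\sigma_L^2=\Var(L)$, $\sigma_R^2=\Var(R)$, $Y_-=Y_{k_-}$ and $Y_+=Y_{K-k_+}$. The law~\eqref{eq:model} is log-concave and Markov. The reflection $x\mapsto1-x$ preserves its form and exchanges the subscripts $-$ and $+$. We can write $Y_k=L+SV_k$, where $V_k\sim\mathrm{Beta}(k,K-k)$ is independent of $(L,R)$. The Markov property and the chain rule give
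\begin{align}
\mathsf{I}&=I(L;Y_-)+I(R;Y_+|L)\label{eq:split1}\\
&=I(L;R)+I(L;Y_-|R)+I(R;Y_+|L).\label{eq:split2}
\end{align}

\subsection{Moments of the Spacing}
The law of $(L,R)$ is proportional to $(v-u)_+^{K-1}\mu(\dd u)\nu(\dd v)$. This kernel has a monotone likelihood ratio, so $\E[R|L]$ is nondecreasing in $L$ and $\mathrm{Cov}(L,R)\ge0$. We claim that
\begin{equation}
\begin{gathered}
\E[S^2]\asymp d^2,\qquad\|1/S\|_{3/2}\lesssim1/d,\\
\|1/S\|_{5/2}\lesssim1/d\quad\text{if }K\ge3.
\end{gathered}\label{eq:spacing}
\end{equation}
This is clear if $S$ is constant. Otherwise we use a classical crossing argument (see~\cite{Whitt}). The density $p_S$ is $x^{K-1}$ times a log-concave function of bounded support. Let $G$ be a gamma variable with shape $K$ and mean $d$. The ratio $p_S/p_G$ is log-concave, so $\{p_S>p_G\}$ is a bounded interval, with endpoints $x_1<x_2$. We have $x_1>0$, since otherwise $\int(x-x_2)(p_S-p_G)\dd x<0$, which contradicts $\E S=\E G$.

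Let $\varphi$ be convex, and let $\ell$ be the affine function equal to $\varphi$ at $x_1$ and $x_2$. Then $(\varphi-\ell)(p_S-p_G)\le0$, so $\E\varphi(S)\le\E\varphi(G)$. Now~\eqref{eq:spacing} follows from $\E G^2=(1+1/K)d^2$ and $\E G^{-q}=(K/d)^q\Gamma(K-q)/\Gamma(K)$ for $q<K$. By Jensen's inequality, it also follows that $|\E\log S-\log d|\lesssim1$.

\subsection{Large Signal-to-Noise Ratio}
For $1\le k<K$ and $b=k/K$, we have $\Var(V_k)=b(1-b)/(K+1)$ and
\begin{equation*}
\Var(Y_k)=\E[S^2]\Var(V_k)+\Var((1-b)L+bR).
\end{equation*}
Both $Y_k$ and $V_k$ are log-concave. Using~\eqref{eq:entropy}, \eqref{eq:spacing} and $\mathrm{Cov}(L,R)\ge0$, we get, with universal $O(1)$ terms,
\begin{align*}
&I(L,R;Y_k)=h(Y_k)-\E\log S-h(V_k)\\
&\quad=\frac12\log\frac{\Var(Y_k)}{d^2\Var(V_k)}+O(1)\\
&\quad=\frac12\log\Big(1+\frac{w(k)\sigma_L^2+w(K-k)\sigma_R^2}{d^2}\Big)+O(1).
\end{align*}
By data processing and~\eqref{eq:split1}, $\mathsf{I}$ lies between the maximum and the sum of $I(L,R;Y_-)$ and $I(L,R;Y_+)$. Moreover $w(K-k_\pm)\le w(k_\mp)$, because $w$ is decreasing and $k_-+k_+\le K$. With $t=\max\{t_-,t_+\}$, it follows that
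\begin{equation*}
\tfrac12\log(1+t)-O(1)\le\mathsf{I}\le\log(1+t)+O(1).
\end{equation*}
This proves the lemma when $t$ exceeds a universal constant $t_0$. From now on $t\le t_0$, so we may replace $\phi_k$ by $\omega_k$.

\subsection{Upper Bound for a Bounded Ratio}
We bound the three terms of~\eqref{eq:split2}. Consider $I(L;Y_-|R)$, which vanishes if $L$ is constant, and put $k=k_-$. We have
\begin{equation}
-\log(R-Y_-)=-\log(R-L)+Z,\label{eq:additive}
\end{equation}
where $Z=-\log(1-V_k)$ is as in Lemma~\ref{lem:shift} and is independent of $(L,R)$. Lowering $L$ by $\delta$ shifts~\eqref{eq:additive} down by $\log(1+\delta/S)\le\delta/S$. Apply Lemma~\ref{lem:onesided} conditionally on $R$, with $W=L$ and $\delta=W-W'$. Together with Lemma~\ref{lem:shift}, it gives
\begin{equation}
I(L;Y_-|R)\lesssim\E\big[\omega_k\big(w(k)\delta^2/S^2\big)\big].\label{eq:cond}
\end{equation}
Use the moment bound of Lemma~\ref{lem:onesided} with $a=\E L$, average over $R$ by Jensen's inequality, and apply~\eqref{eq:moments}. The result is $\|\delta\|_{10}\lesssim\sigma_L$. H\"older's inequality and~\eqref{eq:spacing} then yield
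\begin{equation}
\begin{gathered}
\|\delta/S\|_1\lesssim\sigma_L/d,\\
\|\delta/S\|_2\lesssim\sigma_L/d\quad\text{if }K\ge3.
\end{gathered}\label{eq:holder}
\end{equation}
If $k=1$, insert the first bound in~\eqref{eq:cond}. If $k\ge2$, then $K\ge3$, and we use the second bound and the concavity of $\omega_k$. In both cases $I(L;Y_-|R)\lesssim\omega_{k_-}(t_-)$. By reflection, $I(R;Y_+|L)\lesssim\omega_{k_+}(t_+)$.

It remains to bound $I(L;R)$ when neither variable is constant. By reflection we may assume that $k_-\le K/2$, so that $w(k_-)\ge K$. The function $N(u)=\int(v-u)_+^{K-1}\nu(\dd v)$ is differentiable and log-concave, and $-(\log N)'(u)=(K-1)\E[1/S|L=u]$. Hence, for a number $\delta\ge0$,
\begin{align*}
&\KL(P_{R|L=u}\|P_{R|L=u-\delta})\\
&\quad=\log\frac{N(u-\delta)}{N(u)}-(K-1)\E[\log(1+\delta/S)|L=u]\\
&\quad\le(K-1)\E[\delta/S-\log(1+\delta/S)|L=u].
\end{align*}
Apply Lemma~\ref{lem:onesided} to $(W,Y)=(L,R)$. The new variable $\delta=W-W'$ again satisfies~\eqref{eq:holder}, and
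\begin{equation*}
I(L;R)\le K\,\E\min\{\delta/S,\delta^2/S^2\}.
\end{equation*}
For $K\ge3$ the right side is $\lesssim K\sigma_L^2/d^2\le t_-\lesssim\omega_{k_-}(t_-)$. For $K=2$ we have $k_-=1$, and it is $\lesssim\sigma_L/d\le\omega_1(t_-)$.

\subsection{Lower Bound for a Bounded Ratio}
By reflection, it suffices to show that $\mathsf{I}\gtrsim\omega_k(t_-)$ for $k=k_-$ when $\sigma_L>0$. Let $P_u$ be the law of $(Y_-,R)$ given $L=u$, and let $\bar P$ be its unconditional law. Let $\tilde L$ be a copy of $L$ independent of all other variables. By the triangle inequality and the Markov property,
\begin{align*}
\E\Hel^2(P_L,P_{\tilde L})&\le4\,\E\Hel^2(P_L,\bar P)\\
&\le4I(L;Y_-,R)=4I(L;Y_-)\le4\mathsf{I}.
\end{align*}
Fix $\tilde u<u$, and put $s(v)=\log(1+(u-\tilde u)/(v-u))$. Let $p(v|u)$ be the conditional density of $R$ with respect to $\nu$. By~\eqref{eq:additive}, the affinity $A=1-\Hel^2(P_u,P_{\tilde u})/2$ equals
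\begin{equation*}
A=\int_{v>u}\sqrt{p(v|u)p(v|\tilde u)}\,\Big(1-\frac{\psi(s(v))}2\Big)\nu(\dd v).
\end{equation*}
The Cauchy--Schwarz inequality and $0\le\psi\le2$ give $A^2\le1-\frac12\E[\psi(s(R))|L=u]$. Since $2(1-A)\ge1-A^2$, we conclude that
\begin{equation}
\mathsf{I}\ge\frac18\,\E\Big[\psi\Big(\log\Big(1+\frac{(L-\tilde L)_+}{S}\Big)\Big)\Big].\label{eq:lower}
\end{equation}

By~\eqref{eq:moments}, symmetry and the Paley--Zygmund inequality, $P(L-\tilde L\ge\sigma_L)\ge c_0$ for a universal $c_0>0$. Markov's inequality gives $P(S>2d/c_0)\le c_0/2$. So, with probability at least $c_0/2$, the argument of $\psi$ in~\eqref{eq:lower} is at least $\log(1+c_0\sigma_L/(2d))$. This is $\gtrsim\sigma_L/d$, because $w(k)\ge1$ implies $\sigma_L^2/d^2\le t_0$. Lemma~\ref{lem:shift} now gives $\mathsf{I}\gtrsim\min\{1,\omega_k(t_-)\}\gtrsim\omega_k(t_-)$, and Lemma~\ref{lem:block} is proved.

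\section{Proof of Theorem~\ref{thm:worst}}\label{app:worst}
\subsection{Upper Bound}
We may assume that $np\le1$. The terms of~\eqref{eq:main} that involve the variance of $U_{(0)}$ or $U_{(n+1)}$ vanish. Let $\E\phi_{k'}(t)$ be any other term, so that $k'\ge k$, and put $\tau=w(k')/K^2\le1$.

The conditional variance in $t$ is at most $p^2$. The spacing $S=U_{(j)}-U_{(i)}$ has law $\mathrm{Beta}(K,n+1-K)$. Hence $\E S^{-1}\le2n/K$, and $\E S^{-2}\le5n^2/K^2$ if $K\ge3$. By Jensen's inequality, the same bounds hold with $\E[S|\cF]$ in place of $S$. Use the first bound if $k'=1$, and the second bound with concavity if $k'\ge2$. This gives
\begin{equation}
\E\phi_{k'}(t)\lesssim\omega_{k'}(\tau n^2p^2)\lesssim\omega_{k'}(\tau)\,\omega_k(n^2p^2),\label{eq:term}
\end{equation}
where the last step uses~\eqref{eq:submult} and $\omega_{k'}\lesssim\omega_k$ on $[0,1]$.

Now evaluate the same term for a constant $X$. Let $l$ be the largest index of a uniform order statistic revealed by $\cF$, with $l=0$ if there is none. The higher order statistics are conditionally an affine image of those of a uniform sample of size $n'=n-l$. In such a sample, every order statistic has variance at least $1/(3(n'+1)^2)$, and a spacing of order $K$ has mean $K/(n'+1)$. Thus $t\ge\tau/3$ for a constant $X$, and Theorem~\ref{thm:main} gives $I_U\gtrsim\sum\omega_{k'}(\tau)$, with the sum over the same terms. Summing~\eqref{eq:term} yields $I_U-I_X\lesssim\omega_k(n^2p^2)I_U$.

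\subsection{Lower Bound}
Let $P_X$ be uniform on $M=\lceil\max\{1/p,2n\}\rceil$ points, and take $\cI_1=\{1\}$ and $\cI_2=\{k+1\}$. On a cell that meets $(0,1/2]$, the density $n(1-u)^{n-1}$ of $U_{(1)}$ varies by a factor of at most $(1-1/n)^{1-n}\le e$. So $\Var(U_{(1)}|X_{(1)})\gtrsim M^{-2}$ with probability at least $1/2$. On this event $t\gtrsim\lambda n^2/M^2$ in~\eqref{eq:pair}, where $\lambda=(n-k)/(k(n+2))\le1$. By~\eqref{eq:pair} and~\eqref{eq:lambda},
\begin{equation*}
1-\frac{I_X}{I_U}\gtrsim\frac{\omega_k(\lambda n^2/M^2)}{\omega_k(\lambda)}\gtrsim\omega_k(n^2/M^2).
\end{equation*}
The last step is an identity for $k\ge3$, and uses $\lambda\ge1/10$ for $k\le2$. Since $n/M\asymp\min\{1,np\}$, the lower bound in~\eqref{eq:worst} follows.

\section{Proofs of Proposition~\ref{prop:ratio} and Theorem~\ref{thm:limits}}\label{app:limits}
\subsection{Proof of Proposition~\ref{prop:ratio}}
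In~\eqref{eq:pair} we have $t=\lambda\zeta$, where $\zeta=\xi/G^2$ and
\begin{equation*}
\xi=\frac{\Var(U_{(r)}|X_{(r)})}{\Var(U_{(r)})},\qquad G=\frac{\E[1-U_{(r)}|X_{(r)}]}{\E[1-U_{(r)}]}.
\end{equation*}
By~\eqref{eq:pair}, \eqref{eq:lambda} and reflection, it suffices to show that $\E\phi_k(\lambda\zeta)/\phi_k(\lambda)\to0$ if and only if $\E\xi=1-\eta_r\to0$. Concavity and~\eqref{eq:submult} give
\begin{equation*}
\min\{1,\zeta\}\le\phi_k(\lambda\zeta)/\phi_k(\lambda)\le C\omega_k(\zeta),
\end{equation*}
where $C$ depends only on the bound on $\lambda$.

By the conditional Jensen inequality and~\eqref{eq:moments}, each moment of $\xi$ is uniformly bounded. Similarly, \eqref{eq:spacing} for $S=1-U_{(r)}$ gives $\|1/G\|_{3/2}\lesssim1$, and $\|1/G\|_{5/2}\lesssim1$ when $k\ge2$. Suppose that $\E\xi\to0$. Then $\|\sqrt\xi\|_{10}\to0$. By H\"older's inequality, $\E\sqrt\zeta\to0$, and $\E\zeta\to0$ along the terms with $k\ge2$. Hence $\E\omega_k(\zeta)\to0$.

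Conversely, suppose that $\E\min\{1,\zeta\}\to0$. Since $\E G=1$, we get $\xi=G^2\zeta\to0$ in probability, and then in mean by the moment bound.

\subsection{Proof of Theorem~\ref{thm:limits}}
In all five cases $\lambda$ is bounded, and the stated limit holds for the uniform distribution by~\cite[Thm.~3]{DCR}. Each limit is positive. In Cases~2--4 this follows from~\eqref{eq:lambda}, because $\lambda$ has a positive limit. Thus the limit holds for $P_X$ if and only if $I_X/I_U\to1$.

Every index $l$ that occurs has a level $\theta$: either $l$ is fixed and $\theta=0$, or $n-l$ is fixed and $\theta=1$, or $l=\theta n+O(1)$ with $0<\theta<1$. By Proposition~\ref{prop:ratio}, it remains to show that $\eta_l\to1$ if and only if $P_X$ is regular at $\theta$.

Let $s_n=1/n$ if $\theta\in\{0,1\}$, and $s_n=1/\sqrt n$ otherwise. Put $W_n=(U_{(l)}-\theta)/s_n$. Then $\Var(W_n)$ has a finite positive limit. By Stirling's formula, the density of $W_n$ converges locally uniformly to a gamma density on $(0,\infty)$, a reflected gamma density on $(-\infty,0)$, or a normal density, in the three respective cases.

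If $P_X$ is regular at $\theta$, then
\begin{equation*}
\Var(W_n|X_{(l)})\le\frac{\pi(U_{(l)})^2}{s_n^2}=\Big(\frac{\pi(U_{(l)})}{U_{(l)}-\theta}\Big)^2W_n^2\to0
\end{equation*}
in probability. The left side has a bounded second moment by~\eqref{eq:moments}, so $\eta_l\to1$.

If $P_X$ is not regular at $\theta$, there are $\epsilon\in(0,1/2)$ and $u_j\to\theta$ with $\pi(u_j)\ge2\epsilon|u_j-\theta|>0$. Choose $n_j\to\infty$ with $s_{n_j}/|u_j-\theta|\to1$. The cell of $u_j$ contains an open interval of length $\epsilon|u_j-\theta|$ with endpoint $u_j$. On the scale of $W_{n_j}$, this interval has length tending to $\epsilon$ and eventually lies in $\{1/4\le|x|\le2\}$. The density of $W_{n_j}$ on it is therefore eventually at least some $c_1>0$. This one cell gives
\begin{equation*}
\E\Var(W_{n_j}|X_{(l)})\ge c_1\epsilon^3/12-o(1),
\end{equation*}
so $\eta_l$ does not tend to $1$.

\section{Proofs of Theorem~\ref{thm:expansion} and Proposition~\ref{prop:rate}}\label{app:expansion}
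\subsection{Proof of Theorem~\ref{thm:expansion}}
Put $a=r$, $c=n+1-m$ and $k=m-r$. Let $B_1\sim\mathrm{Beta}(a,k)$ and $B_2\sim\mathrm{Beta}(c,k)$. Let $p_j$ and $q_j$ be the orthonormal polynomials of $U_{(r)}$ and $U_{(m)}$, with positive leading coefficients. By~\cite[Lemmas~2.1, 2.2 and Sec.~3]{PX},
\begin{gather*}
\E[p_j(U_{(r)})q_l(U_{(m)})]=\rho_j\mathbf{1}\{j=l\},\\
\rho_j=\big(\E[B_1^j]\,\E[B_2^j]\big)^{1/2}.
\end{gather*}
In particular $\rho_1=\rho$. The numbers $\rho_j$ are symmetric in $a$ and $c$, so to bound them we may assume that $a\le c$. Then $a/(a+k)\le\rho<1/2$, so $a\le k-1$ and $a+k\le3(k-1)$. Therefore
\begin{align*}
\sum_{j\ge2}\rho_j^2&\le\E[B_2^2]\,\E\Big[\frac{B_1^2}{1-B_1}\Big]\\
&=\frac{c(c+1)}{(c+k)(c+k+1)}\cdot\frac{a(a+1)}{(a+k)(k-1)}\le12\rho^4.
\end{align*}
The series $\sum_{j\ge0}\rho_jp_j(u)q_j(v)$ thus converges in $L^2$ of the product law. It is the density of $(U_{(r)},U_{(m)})$ with respect to that law, because a finite signed measure on $[0,1]^2$ is determined by its moments. By the Markov property, the same function is the density of $(U_{(\cI_1)},U_{(\cI_2)})$ with respect to $P_{U_{(\cI_1)}}P_{U_{(\cI_2)}}$.

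All remaining expectations are under this product law. The likelihood ratio of $(X_{(\cI_1)},X_{(\cI_2)})$ is the conditional expectation of the series given this pair. It equals $1+x$ with $x=y+z$, where $\E z^2\le12\rho^4$ and
\begin{equation*}
y=\rho\,\E[p_1(U_{(r)})|X_{(\cI_1)}]\;\E[q_1(U_{(m)})|X_{(\cI_2)}].
\end{equation*}
The two factors are independent. Hence $\E y^2=\rho^2\eta_-\eta_+$, and $\E|y|^3\lesssim\rho^3$ by~\eqref{eq:moments}. It follows that $\E x^2=\rho^2\eta_-\eta_+ +O(\rho^3)$. The assumptions on $f$ give, for $x\ge-1$,
\begin{align*}
&\big|f(1+x)-f'(1)x-\tfrac12f''(1)x^2\big|\\
&\qquad\le C_f\min\{x^2,|x|^3\}\le C_f(8|y|^3+4z^2).
\end{align*}
Taking expectations and using $\E x=0$ proves the claim for $f$. The choice $f(x)=x\log x$ gives~\eqref{eq:expansion}.

\subsection{Proof of Proposition~\ref{prop:rate}}
By~\eqref{eq:expansion}, $n^2I(X_{(r)};X_{(n)})=\frac r2\eta_r\eta_n+o(1)$. Since $\eta_r,\eta_n\le1$, it suffices by reflection to show that $\liminf_n\eta_r>0$ if and only if $\pi(u)/u$ is bounded. Recall that $nU_{(r)}$ converges in law and in moments to a gamma variable $G$.

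Suppose that $\pi(u)\le Mu$ for all $u$. The right endpoint $b_n$ of the cell of $1/n$ satisfies $1\le nb_n\le M+1$. The indicator of $\{U_{(r)}\le b_n\}$ is almost surely a function of $X_{(r)}$, so its squared correlation with $U_{(r)}$ is at most $\eta_r$. Along any subsequence with $nb_n\to b$, this squared correlation tends to that of $G$ and $\mathbf{1}\{G\le b\}$, which is positive. Hence $\liminf_n\eta_r>0$.

Suppose instead that $\pi(u_j)/u_j\to\infty$, and take $n_j=\lceil(u_j\pi(u_j))^{-1/2}\rceil$. The cell of $u_j$ contains the interval $(u_j,\pi(u_j))$, while $n_ju_j\to0$ and $n_j\pi(u_j)\to\infty$. So, along $n=n_j$, the event $E$ that $U_{(r)}$ lies in this cell has probability tending to $1$. If $\hat U$ is the standardized $U_{(r)}$, then
\begin{equation*}
\eta_r\le\E[\hat U^2\mathbf{1}_{E^c}]+\frac{\E[\hat U\mathbf{1}_{E^c}]^2}{P(E)},
\end{equation*}
and the right side tends to $0$ by~\eqref{eq:moments}.

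\end{document}
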